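\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bin}{\operatorname{bin}}

\begin{document}

\title{Centralized vs Decentralized Guesswork\\ with Weak Side Information and Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several agents try to guess an i.i.d.\ password. Each sees an independent copy in which symbols are deleted with probability $d$, at unknown positions, and the remaining symbols pass through a memoryless channel of $\chi^2$-information $\sigma^2$. We find the exact first-order reduction of the guesswork exponent in the weak limit $(1-d)\sigma^2\to0$, for finite alphabets with letter probabilities bounded below. The result is uniform in $d$. It covers every positive moment, any fixed number of agents who pool their observations, and any number of agents who guess separately. All cases are governed by the equation $\Gamma(\mu+s)/\Gamma(\mu)=\lambda^s$, where $\lambda=d/((1-d)\sigma^2)$. For uniform bits seen through a BEC or a BSC, two pooling agents are known to beat any number of separate agents in average guesswork. In the weak limit, deletions reverse this conclusion as soon as $\lambda$ is bounded away from zero, and for large $\lambda$ five separate agents beat the pair. Three pooling agents beat any number of separate agents throughout the weak limit.
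\end{abstract}

\section{Introduction}

A password $X^n$ is drawn i.i.d.\ from a distribution $P$ on a finite alphabet, and an adversary submits candidates until one is accepted. The number of submissions is the guesswork. For $\rho>0$, its $\rho$-th moment grows exponentially in $n$. The rate of growth, called the guesswork exponent, measures the cost of a brute-force attack.

Suppose that several agents hold independent noisy observations of the password. In the centralized mechanism they pool their observations and prepare one list. In the decentralized mechanism each works through a list of its own until one of them succeeds. Salamatian, Beirami, Cohen and M\'edard \cite{SBCM} asked how much pooling is worth. For a uniform binary password seen through a binary erasure channel (\texttt{BEC}) or a binary symmetric channel (\texttt{BSC}), they found that two centralized agents have a smaller exponent of average guesswork than any finite number of decentralized agents.

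In both channels an agent knows the position from which each observed symbol came. In the attacks that motivate the model, it often does not. An onlooker who misses some keystrokes sees only a subsequence, and a reused password tends to be close to the original in edit distance \cite{SHBCM}. We therefore let the side information suffer deletions as well as noise. The likelihood of a candidate is then a sum over exponentially many alignments, and the method of types no longer applies. No formula is known even for the Shannon information rate. We solve the problem to first order when the side information is weak, either because few symbols are seen or because they are very noisy.

\noindent\textbf{Related Work:} Guesswork goes back to Massey \cite{Massey}, and Ar{\i}kan \cite{Arikan} expressed its moments through R\'enyi entropies. Several independent secrets are treated in \cite{Multi}. The multi-agent exponents of \cite{SBCM} were extended to all memoryless channels in \cite{SHBCM}. Without deletions, our limit is the classical very noisy channel \cite{Gallager}. For the deletion channel with i.i.d.\ inputs, an upper bound on the Shannon rate as $d\to1$ appears in \cite{DSV}, positivity of the rate in \cite{JP}, and its cubic decay in \cite{Cubic}. Our formulas contain that corner (Shannon information, one observation, $d\to1$), and we claim no novelty for it.

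The reading of an alignment sum as a directed polymer appears in \cite{HL} and, for the deletion channel, in \cite{JP}. We borrow two methods developed for polymers with independent weights: convergence of chaos expansions \cite{AKQ1,CSZ}, and coarse-graining of fractional moments \cite{Lacoin,Nakashima}. Here the weights are dependent, and all agents share the same password. The exact constants come from theorems of Das and Tsai \cite{DT} and of Janjigian \cite{Janjigian}.

\noindent\textbf{Main Contribution:} Let $p=1-d$, let $\sigma^2$ be the $\chi^2$-information of one retained symbol, and put $\lambda=d/(p\sigma^2)$. Let $p\sigma^2\to0$, with letter probabilities bounded below. We show that the side information lowers the exponent by $(1+o(1))\rho p^2\sigma^2$ times
\[
k\,\Phi_{\frac1{1+\rho}}(\lambda)\ \text{ for $k$ centralized agents},\qquad
\Phi_{\frac m{m+\rho}}(\lambda)\ \text{ for $m$ decentralized agents},
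\]
where $\Phi_s$ is the explicit function in \eqref{eq:Phi}. The formulas cover the whole passage from synchronized side information ($\lambda=0$) to side information dominated by deletions ($\lambda\to\infty$). For average guesswork, with $\lambda$ bounded away from zero, they show that it takes exactly three centralized agents to beat every decentralized team. They also give the i.i.d.\ information rate across the same passage, in terms of the digamma function.

Section~\ref{sec:prelim} gives the background and the setting. The exponents are derived in Section~\ref{sec:main} from an estimate on the likelihood, which is proved in Section~\ref{sec:moments}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Logarithms are natural, and $\psi=\Gamma'/\Gamma$. For a random variable $V$ and any $s>0$ we write $\|V\|_s=(\E|V|^s)^{1/s}$. For $s<1$ and nonnegative variables, Minkowski's inequality holds in the reverse direction.

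We fix $\rho>0$, finite alphabets $\mathcal X$ and $\mathcal Y$, and a distribution $P$ of full support on $\mathcal X$. Put
\[
\alpha=\frac1{1+\rho},\qquad H_\alpha=\frac1{1-\alpha}\log\sum_xP(x)^\alpha,\qquad P_\alpha(x)=\frac{P(x)^\alpha}{\sum_{x'}P(x')^\alpha}.
\]
The product distributions on $\mathcal X^n$ then satisfy
\begin{equation}\label{eq:tilt}
P^n(x^n)=e^{n\rho H_\alpha}P^n_\alpha(x^n)^{1+\rho}.
\end{equation}
A list $G(\cdot|y)$ is a bijection from $\mathcal X^n$ to $\{1,\dots,|\mathcal X|^n\}$ that depends on the observation $y$. With $\Theta_n=1+n\log_2|\mathcal X|$, Ar{\i}kan's bounds \cite{Arikan} give, for any finite-valued observation $Y$,
\begin{equation}\label{eq:Arikan}
\Theta_n^{-\rho}\,\Xi\le\min_G\E[G(X^n|Y)^\rho]\le\Xi,\qquad
\Xi=\sum_y\Big(\sum_{x^n}\Pr(X^n=x^n,Y=y)^\alpha\Big)^{1/\alpha}.
\end{equation}
In particular, the exponent without side information is $\rho H_\alpha$.

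\subsection{Background on Directed Polymers}\label{sec:polymers}

We use two models. In the \emph{Gaussian model}, $S=\mathbb R$ with Lebesgue measure, and $h_t(u)=(2\pi t)^{-1/2}e^{-u^2/2t}$. In the \emph{Poisson model} of rate $\lambda_0\in[0,\infty)$, $S=\mathbb Z$ with counting measure, and $h_t$ is the Poisson mass function of mean $\lambda_0t$. Let $\xi$ be white noise on $\mathbb R\times S$, and define
\begin{equation}\label{eq:chaos}
\cZ(t,u;t',u')=\sum_{r\ge0}\ \int_{t<t_1<\dots<t_r<t'}\int_{S^r}\ \prod_{l=0}^rh_{t_{l+1}-t_l}(u_{l+1}-u_l)\prod_{l=1}^r\xi(dt_l,du_l),
\end{equation}
where $(t_0,u_0)=(t,u)$ and $(t_{r+1},u_{r+1})=(t',u')$. The series converges in $L^2$. We abbreviate $\cZ_T(u)=\cZ(0,0;T,u)$.

The field $\cZ$ has a continuous nonnegative version with mean $h_{t'-t}(u'-u)$. It is translation invariant in law, it is independent over disjoint time intervals, and it satisfies the Chapman--Kolmogorov equation. For the Gaussian model, which is the stochastic heat equation, see \cite{AKQ2}. For the Poisson model these properties follow from the Feynman--Kac formula
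\[
\cZ_T(u)=\lambda_0^ue^{-(\lambda_0+1/2)T}\int_{0=t_0<t_1<\dots<t_u<t_{u+1}=T}e^{\sum_{l=0}^u(B_l(t_{l+1})-B_l(t_l))}\,dt_1\cdots dt_u,
\]
where $u\ge0$ and the $B_l$ are independent Brownian motions. The integral is the O'Connell--Yor partition function \cite{OY}.

We need the following results, which hold for every real $s>0$.

\noindent\textbf{Gaussian model} \cite[Thm.~1.2(a), Rem.~1.3]{DT}\textbf{:} $\cZ_T(u)$ has the law of $e^{-u^2/2T}\cZ_T(0)$, and
\begin{equation}\label{eq:DT}
\lim_{T\to\infty}\frac1T\log\|\cZ_T(0)\|_s=\frac{s^2-1}{24}.
\end{equation}

\noindent\textbf{Poisson model} \cite[Thm.~2.2]{Janjigian}\textbf{:} For $\lambda_0,\nu>0$, in the normalization above,
\begin{equation}\label{eq:Jan}
\lim_{n\to\infty}\frac1n\log\|\cZ_n(\lfloor\nu n\rfloor-1)\|_s=R(\nu):=\frac{s-1}2-\lambda_0+\min_{\mu>0}\{\mu-\nu\phi(\mu)\},
\end{equation}
where $\phi(\mu)=\frac1s\log\frac{\Gamma(\mu+s)}{\Gamma(\mu)}-\log\lambda_0$.

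\subsection{Setting}

A \emph{trace} of $X^n$ is produced as follows. Each symbol is deleted independently with probability $d\in[0,1)$ and retained with probability $p=1-d$. The retained symbols pass through a memoryless channel $W$ from $\mathcal X$ to $\mathcal Y$, and the outputs are concatenated. The agents observe traces $Y_{(1)},Y_{(2)},\dots$ that are independent given $X^n$.

\noindent\textbf{Centralized Mechanism:} One list is built from $k$ traces:
\[
E^{(c)}_\rho(k)=\limsup_{n\to\infty}\frac1n\log\min_G\E\big[G(X^n|Y_{(1)},\dots,Y_{(k)})^\rho\big].
\]

\noindent\textbf{Decentralized Mechanism:} Each of $m$ agents builds a list from its own trace, by a rule that may be agreed on in advance:
\[
E^{(d)}_\rho(m)=\limsup_{n\to\infty}\frac1n\log\min_{G_1,\dots,G_m}\E\Big[\min_{b\le m}G_b(X^n|Y_{(b)})^\rho\Big],\qquad E^{(d)}_\rho(\infty)=\inf_mE^{(d)}_\rho(m).
\]
All our estimates hold equally with $\liminf$ in place of $\limsup$.

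Let $Q(y)=\sum_xP_\alpha(x)W(y|x)$, and define
\[
\sigma^2=\sum_{x,y}P_\alpha(x)Q(y)\Big(\frac{W(y|x)}{Q(y)}-1\Big)^2,\qquad \eta=p\sigma^2,\qquad\lambda=\frac d\eta .
\]
We fix $\kappa>0$ and assume throughout that $\sigma>0$ and that $P_\alpha(x),Q(y)\ge\kappa$ for all $x,y$. The \emph{weak limit} is $\eta\to0$, taken after $n\to\infty$. In our results, $o(1)$ tends to zero with $\eta$, uniformly over all such $d$ and $W$. For a noiseless $W$ we have $\sigma^2=|\mathcal X|-1$, and the weak limit is $d\to1$. For uniform bits and $W=\texttt{BSC}_\delta$ we have $\sigma^2=(1-2\delta)^2$, so $\delta\to1/2$ is a weak limit however $d$ varies.

For $s,\lambda>0$, let $\mu_s>0$ be the unique solution of
\begin{equation}\label{eq:mu}
\frac{\Gamma(\mu_s+s)}{\Gamma(\mu_s)}=\lambda^s .
\end{equation}
The left side increases from $0$ to $\infty$ as a function of $\mu_s$, and $\mu_1=\lambda$. Define
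\begin{equation}\label{eq:Phi}
\Phi_s(\lambda)=\frac s2-\frac{s(\mu_s-\lambda)}{1-s}\quad(s\ne1),\qquad\Phi_1(\lambda)=\lambda\big(\log\lambda-\psi(\lambda)\big)-\frac12 .
\end{equation}
At $\lambda=0$ we set $\mu_s=0$ and $\Phi_s(0)=s/2$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:Phi}
(a) Each $\Phi_s$ is positive and continuous on $[0,\infty)$, and $\lambda\Phi_s(\lambda)\to s(1+s)/24$ as $\lambda\to\infty$. The ratio $\Phi_s/\Phi_1$ extends continuously to $[0,\infty]$, increases with $s$, and tends to $1$ uniformly as $s\to1$.

(b) For $\lambda>0$, the function $s\mapsto\Phi_s(\lambda)/s$ is strictly increasing.

(c) $\Phi_1(\lambda)<3\Phi_{1/2}(\lambda)$ for all $\lambda\ge0$.
\end{lemma}

We now write the likelihood as a sum over paths. Let $\bx=(x_i)_{i\ge1}$ be i.i.d.\ with law $P_\alpha$, and let $\by=(y_j)_{j\in\mathbb Z}$ be i.i.d.\ with law $Q$, \emph{independent} of $\bx$. Superscripts denote independent copies. Give every lattice step $(1,0)$ the weight $d$, and give the step $(1,1)$ that ends at $(i,j)$ the weight $pW(y_j|x_i)/Q(y_j)$. Let $K(i,j;i',j')$ be the sum, over all paths from $(i,j)$ to $(i',j')$, of the product of the weights. With $K_n(\ell)=K(0,0;n,\ell)$, we have
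\begin{equation}\label{eq:lik}
\Pr(Y_{(1)}=y^\ell\mid X^n=x^n)=Q^\ell(y^\ell)\,K_n(\ell).
\end{equation}
Write $K^b$ for the kernel built from $(\bx,\by^b)$, and put
\[
A_n(s)=\sum_{\ell=0}^n\|K_n(\ell)\|_s,\qquad F_{n,k}(s)=\E_\bx\prod_{b=1}^k\max_\ell K^b_n(\ell)^s,\qquad\gamma_s=\frac{s-1}s\,p\eta\,\Phi_s(\lambda).
\]
Thus $F_{n,k}(s)$ is a function of $\by^1,\dots,\by^k$. Our main estimate is the following.

\begin{proposition}\label{prop}
Fix $s>0$, $k\ge1$ and $q\ge1$. In the weak limit,
\begin{align}
\liminf_{n\to\infty}\tfrac1n\log A_n(s)&\ge(1+o(1))\gamma_s&&\text{if }s<1,\label{eq:P1}\\
\limsup_{n\to\infty}\tfrac1n\log A_n(s)&\le(1+o(1))\gamma_s&&\text{if }s>1,\label{eq:P2}\\
\limsup_{n\to\infty}\tfrac1n\log\|F_{n,k}(s)\|_q&\le(1+o(1))ks\gamma_s&&\text{if }s<1.\label{eq:P3}
\end{align}
\end{proposition}

\section{Deletion Channel}\label{sec:main}

\subsection{Centralized Mechanism}

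The central authority has to weigh all joint alignments of $k$ traces with a candidate. Nevertheless, the gains from the traces add up to first order.

\begin{theorem}\label{thm:c}
For fixed $\rho>0$ and $k\ge1$, in the weak limit,
\[
E^{(c)}_\rho(k)=\rho H_\alpha-(1+o(1))\,\rho\,p^2\sigma^2\,k\,\Phi_{\frac1{1+\rho}}(\lambda).
\]
\end{theorem}

\begin{corollary}
For uniform bits and noiseless $W$, $E_1^{(c)}(k)=\log2-(1+o(1))kp^3/32$ as $p\to0$.
\end{corollary}

\begin{proof}
By \eqref{eq:tilt} and \eqref{eq:lik}, the sum $\Xi$ in \eqref{eq:Arikan} equals $e^{n\rho H_\alpha}\Sigma_{n,k}(\alpha)$, where
\begin{equation}\label{eq:Sigma}
\Sigma_{n,k}(s):=\sum_{\ell_1,\dots,\ell_k}\E_\by\Big(\E_\bx\prod_{b=1}^kK_n^b(\ell_b)^s\Big)^{1/s}\le(n+1)^k\,\|F_{n,k}(s)\|_{1/s}^{1/s}.
\end{equation}
For a lower bound, choose $\ell$ to maximize $\|K_n(\ell)\|_\alpha$, and keep only the term $\ell_1=\dots=\ell_k=\ell$. Jensen's inequality, applied twice, gives
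\[
\Sigma_{n,k}(\alpha)\ge\Big(\E_\bx\big(\E_\by K_n(\ell)^\alpha\big)^k\Big)^{1/\alpha}\ge\|K_n(\ell)\|_\alpha^k\ge\Big(\frac{A_n(\alpha)}{n+1}\Big)^k .
\]
By \eqref{eq:P1} and \eqref{eq:P3}, the exponent of $\Sigma_{n,k}(\alpha)$ is $(1+o(1))k\gamma_\alpha$. The theorem follows because $\gamma_\alpha=-\rho p\eta\Phi_\alpha(\lambda)$. For the corollary, take $\sigma=1$ and $\lambda=d/p$ in Lemma~\ref{lem:Phi}(a).
\end{proof}

The same estimates determine the Shannon information of the pooled traces.

\begin{corollary}\label{cor:I}
If $X^n$ is i.i.d.\ with law $P_\alpha$, then in the weak limit the upper and lower limits of $\frac1nI(X^n;Y_{(1)},\dots,Y_{(k)})$ both equal
\[
(1+o(1))\,k\,p^2\sigma^2\Big[\lambda\big(\log\lambda-\psi(\lambda)\big)-\frac12\Big],
\]
where $k$ is fixed and the bracket is read as $1/2$ at $\lambda=0$.
\end{corollary}

\begin{proof}
Sibson's information of order $s$ is $\frac s{s-1}\log\Sigma_{n,k}(s)$. It is nondecreasing in $s$ and tends to the mutual information as $s\to1$ \cite{Verdu}. For $s<1$, \eqref{eq:Sigma} and \eqref{eq:P3} therefore give the lower bound $(1+o(1))kp\eta\Phi_s$ on the rate.

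By conditional independence, $k$ traces carry at most $k$ times the mutual information of one. For $s>1$, Jensen's inequality gives $\Sigma_{n,1}(s)\le A_n(s)$, so \eqref{eq:P2} gives the upper bound $(1+o(1))kp\eta\Phi_s$. Now let $s\to1$ and use Lemma~\ref{lem:Phi}(a).
\end{proof}

\subsection{Decentralized Mechanism}

Additional decentralized agents do not multiply the gain. They raise the order $s$ at which $\Phi_s$ is evaluated.

\begin{theorem}\label{thm:d}
Fix $\rho>0$ and $m\in\{1,2,\dots,\infty\}$. Let $\beta=m/(m+\rho)$, with $\beta=1$ for $m=\infty$. In the weak limit,
\[
E^{(d)}_\rho(m)=\rho H_\alpha-(1+o(1))\,\rho\,p^2\sigma^2\,\Phi_\beta(\lambda).
\]
If $P$ is uniform, the same formula holds when every agent guesses in decreasing order of its own posterior, as in \cite{SBCM}.
\end{theorem}

\begin{proof}
First let $m$ be finite, and put $\theta=\rho/m$. Then $\beta\theta=1-\beta$ and $m\gamma_\beta=-\rho p\eta\Phi_\beta$.

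\emph{Upper bound.} An agent who sees $y^\ell$ lists the candidates in decreasing order of $P_\alpha^n(x^n)K_n(\ell)^\beta$. For uniform $P$ this is the posterior order. Whenever $K_n(\ell)>0$,
\[
G(x^n|y^\ell)\le\frac{\E_\bx K_n(\ell)^\beta}{P^n_\alpha(x^n)K_n(\ell)^\beta}.
\]
Write $F^b$ for $F_{n,1}(\beta)$ evaluated at $\by^b$. We bound the minimum of the $m$ ranks by their geometric mean, and use \eqref{eq:tilt} and \eqref{eq:lik}:
\begin{align*}
\E\Big[\min_bG(X^n|Y_{(b)})^\rho\Big]&\le e^{n\rho H_\alpha}(n+1)^m\,\E_\by\Big[F_{n,m}(\beta)\prod_{b=1}^m(F^b)^\theta\Big]\\
&\le e^{n\rho H_\alpha}(n+1)^m\,\|F_{n,m}(\beta)\|_2\,\|F_{n,1}(\beta)\|_{\max(1,2\theta)}^\rho .
\end{align*}
The second step uses Cauchy--Schwarz and the independence of the $F^b$. By \eqref{eq:P3}, the last two factors together have exponent at most $(1+o(1))(m+\rho)\beta\gamma_\beta=(1+o(1))m\gamma_\beta$.

\emph{Lower bound.} Given any rules $G_1,\dots,G_m$, interleave their lists and remove repetitions. This gives one rule $G$ with $G\le m\min_bG_b$. At the cost of a factor $m^\rho$, we may thus assume that all agents use $G$.

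Given $X^n=x^n$, the ranks are i.i.d. The conditional $\rho$-th moment $\mathcal M(x^n)$ of their minimum is therefore at least $t^\rho\Pr(G\ge t\,|\,x^n)^m$ for every $t\ge1$. Summing over the values $t=1,2,4,\dots$ that do not exceed $|\mathcal X|^n$, we get
\[
\E[G^\theta|x^n]\le\sum_t(2t)^\theta\Pr(G\ge t\,|\,x^n)\le2^\theta\,\Theta_n\,\mathcal M(x^n)^{1/m}.
\]
It remains to bound $\sum_{x^n}P^n(x^n)\E[G^\theta|x^n]^m$ from below. Put
\[
U_\ell=\frac1{\Theta_nP_\alpha^n(x^n)G(x^n|y^\ell)}.
\]
The harmonic sum gives $\E_\bx U_\ell\le1$. By H\"older's inequality,
\[
\E K_n(\ell)^\beta=\E\big[(K_n(\ell)U_\ell^{-\theta})^\beta U_\ell^{1-\beta}\big]\le\big(\E[K_n(\ell)U_\ell^{-\theta}]\big)^\beta .
\]
Hence \eqref{eq:tilt}, \eqref{eq:lik} and Jensen's inequality yield
\begin{equation}\label{eq:dlow}
\sum_{x^n}P^n(x^n)\E[G^\theta|x^n]^m=\frac{e^{n\rho H_\alpha}}{\Theta_n^\rho}\,\E_\bx\Big(\sum_\ell\E_\by[K_n(\ell)U_\ell^{-\theta}]\Big)^m\ge\frac{e^{n\rho H_\alpha}}{\Theta_n^\rho}A_n(\beta)^m .
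\end{equation}
Now \eqref{eq:P1} completes the proof for finite $m$.

\emph{The case $m=\infty$.} The upper bound follows by taking a large fixed $m$ and using Lemma~\ref{lem:Phi}(a). For the lower bound we need an error term that does not depend on $m$. By H\"older's inequality, $t\mapsto\log A_n(1/t)$ is convex, and it vanishes at $t=1$. So for every $s>1$ and every finite $m$,
\[
m\log A_n(\beta)\ge-\rho\,\frac s{s-1}\log A_n(s).
\]
By \eqref{eq:dlow} and \eqref{eq:P2}, $\inf_mE_\rho^{(d)}(m)\ge\rho H_\alpha-(1+o(1))\rho p\eta\Phi_s$. Let $s\downarrow1$.
\end{proof}

\subsection{Comparison of the Mechanisms}

\begin{theorem}\label{thm:three}
Let $\rho=1$.
\begin{enumerate}
\item If $\eta$ is small enough, then $E_1^{(c)}(3)<E_1^{(d)}(\infty)$, whatever the value of $\lambda$.
\item For every $\lambda_*>0$ there is a finite $m$ such that $E_1^{(d)}(m)<E_1^{(c)}(2)$ whenever $\lambda\ge\lambda_*$ and $\eta$ is small enough.
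\item If $\eta$ is small enough and $\lambda$ is large enough, then $E_1^{(d)}(5)<E_1^{(c)}(2)<E_1^{(d)}(4)$.
\end{enumerate}
\end{theorem}

The third statement applies to the plain deletion channel with $d$ close to $1$. It also applies to any fixed $d\in(0,1)$ followed by a sufficiently noisy \texttt{BSC}.

\begin{proof}
By Theorems~\ref{thm:c} and~\ref{thm:d}, it suffices to compare the ratios $\Phi_s/\Phi_1$ with a uniform margin. These ratios are continuous on the compact interval $[0,\infty]$ and equal $s(1+s)/2$ at $\infty$.

For the first statement, $3\Phi_{1/2}/\Phi_1$ exceeds $1$ on $[0,\infty)$ by Lemma~\ref{lem:Phi}(c), and it equals $9/8$ at $\infty$.

For the second, $2\Phi_{1/2}/\Phi_1$ is less than $1$ on $[\lambda_*,\infty)$ by Lemma~\ref{lem:Phi}(b), and it equals $3/4$ at $\infty$. On the other hand, $\Phi_{m/(m+1)}/\Phi_1\to1$ uniformly as $m\to\infty$.

For the third, the values at $\infty$ of $\Phi_{5/6}/\Phi_1$, $2\Phi_{1/2}/\Phi_1$ and $\Phi_{4/5}/\Phi_1$ are $55/72>3/4>18/25$.
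\end{proof}

\begin{remark}
At $\lambda=0$ we have $2\Phi_{1/2}=\Phi_1=1/2$, in agreement with the \texttt{BSC} exponents of \cite{SBCM}. Without deletions, the centralized pair thus ties with an unlimited team to first order. As $\lambda\to0$,
\[
2\Phi_{1/2}(\lambda)=\tfrac12-2\sqrt{\lambda/\pi}+O(\lambda),\qquad\Phi_1(\lambda)=\tfrac12-\lambda\log(1/\lambda)+O(\lambda),
\]
so rare deletions cost the pair much more than they cost the team. If $\lambda$ tends to zero together with $\eta$, our first-order formulas do not decide between the two.
\end{remark}

\begin{remark}
For general $\rho$, the break-even number of centralized agents against an unlimited team is $\Phi_1(\lambda)/\Phi_\alpha(\lambda)$ in the weak limit. It equals $1+\rho$ at $\lambda=0$, is strictly larger for every $\lambda>0$, and tends to $2(1+\rho)^2/(2+\rho)$ as $\lambda\to\infty$.
\end{remark}

\section{Moments of the Likelihood}\label{sec:moments}

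To prove Proposition~\ref{prop}, we cut the password into long blocks. On one block, the likelihoods of different traces converge to independent polymers. A coarse-graining argument then carries this independence to the exponential scale.

By compactness, it is enough to work along a sequence of channels with $\eta\to0$ and $\lambda\to\lambda_0\in[0,\infty]$. We choose a model, a width $w$, a speed $v$ and a function $\Lambda$ as follows:
\[
\begin{array}{lllll}
\lambda_0=\infty:&\text{Gaussian model},&w=\lceil\lambda\rceil,&v=p,&\Lambda(s)=(s^2-1)/24;\\[2pt]
\lambda_0<\infty:&\text{Poisson model},&w=1,&v=1,&\Lambda(s)=\mu_s(\lambda_0)-\lambda_0+(s-1)/2.
\end{array}
\]
In both cases put $\varepsilon=p\eta/w$. Then $\varepsilon\to0$, and
\begin{equation}\label{eq:scales}
\varepsilon w/v\le\eta,\qquad pd/(\varepsilon w^2)=\lambda/w,\qquad\gamma_s/\varepsilon\to\Lambda(s)\ne0\quad(s\ne1),
\end{equation}
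the last by Lemma~\ref{lem:Phi}(a). In the Gaussian case $\lambda/w\to1$. In the Poisson case $p\to1$ and $d/\varepsilon\to\lambda_0$.

\subsection{The Limit Models}

Let $T\ge3$ be an integer. For $z\in\mathbb Z$, put $S_z=S\cap[z,z+1)$ and
\[
\cN_z=\Big(\int_{S_0\times S_z}\cZ(0,u;T,u')^2\,du\,du'\Big)^{1/2}.
\]

\begin{lemma}\label{lem:limit}
In both models,
\[
\lim_{T\to\infty}\frac1T\log\int_S\|\cZ_T(u)\|_s\,du=\Lambda(s)\quad(s>0),\qquad
\limsup_{T\to\infty}\frac1T\log\sum_z\E\cN_z^s\le s\Lambda(s)\quad(0<s<1).
\]
\end{lemma}

\begin{proof}
\emph{Poisson model.} Here $\cN_z=\cZ_T(z)$, and $\|\cZ_T(0)\|_s=e^{T((s-1)/2-\lambda_0)}$. This settles the case $\lambda_0=0$, in which all other terms vanish. Let $\lambda_0>0$. For integers $z,J\ge1$, Chapman--Kolmogorov and independence give
\[
\|\cZ_{JT}(Jz-1)\|_s\ge\|\cZ_T(z)\|_s^{J-1}\|\cZ_T(z-1)\|_s .
\]
Letting $J\to\infty$ and using \eqref{eq:Jan}, we obtain $\|\cZ_T(z)\|_s\le e^{TR(z/T)}$. Consequently, with $\mu_s=\mu_s(\lambda_0)$,
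\[
\|\cZ_T(z)\|_s\le\exp\{T(\Lambda(s)+\mu-\mu_s)-z\phi(\mu)\}\qquad(z\ge0,\ \mu>0).
\]
For $\mu>\mu_s$ we have $\phi(\mu)>0$. Summing the geometric series and then letting $\mu\downarrow\mu_s$ proves both upper bounds. The function $\phi$ is increasing and concave, and $\phi(\mu_s)=0$. For $\nu=1/\phi'(\mu_s)$ the minimum in \eqref{eq:Jan} is therefore attained at $\mu_s$, so $R(\nu)=\Lambda(s)$. This gives the lower bound.

\emph{Gaussian model.} The first claim follows from \eqref{eq:DT} and the identity in law stated before it. For the second, condition on the noise during $[1,T-1]$, and write $\E'$ for the conditional expectation. Put
\[
V_z=\iint h_2(a)\,\cZ(1,a;T-1,b)\,h_2(z-b)\,da\,db .
\]
The constants below do not depend on $T$ or $z$. We have $\|\cZ_t(u)\|_2\le Ch_t(u)$ for $t\in\{1,2\}$, and $h_1(a-u)\le Ch_2(a)$ for $|u|\le1$. Apply Chapman--Kolmogorov at times $1$ and $T-1$, followed by Minkowski's inequality. This gives $\E'\cZ(0,u;T,u')^2\le CV_z^2$ on $S_0\times S_z$, and hence $\E'\cN_z^s\le CV_z^s$.

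In the same way, $U=\cZ(-1,0;T+1,z)$ satisfies $\E'U=V_z$ and $\E'U^2\le CV_z^2$. H\"older's inequality $(\E'U)^{2-s}\le\E'U^s\,(\E'U^2)^{1-s}$ then gives $V_z^s\le C\,\E'U^s$. Therefore
\[
\E\cN_z^s\le C\,\E U^s=Ce^{-sz^2/(2T+4)}\,\E\cZ_{T+2}(0)^s .
\]
Sum over $z$ and use \eqref{eq:DT}.
\end{proof}

\subsection{Convergence on One Block}

Fix $T$, and put $L=\lfloor T/\varepsilon\rfloor$ and $M=\lfloor vL\rfloor$. At time $tL$, for integer $t\ge0$, we divide the trace positions into cells of $w$ integers,
\[
I_{t,z}=\{j\in\mathbb Z:\ zw\le tM-j<(z+1)w\}.
\]
From now on, constants $C$ may depend on $T$, $\kappa$, $k$ and the orders of the moments. They are uniform along the sequence of channels, after finitely many terms are discarded.

Let $\bin(n,\ell)=\binom n\ell p^\ell d^{n-\ell}$, taken to be zero unless $0\le\ell\le n$. By \eqref{eq:scales} and the local de Moivre--Laplace theorem or Poisson's theorem,
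\begin{equation}\label{eq:llt}
w\bin(n,\ell)\to h_t(u)\qquad\text{if }\varepsilon n\to t>0\text{ and }(vn-\ell)/w\to u .
\end{equation}
We also have
\begin{equation}\label{eq:binbound}
w\bin(n,\ell)\le C(\varepsilon(n+1))^{-1/2}\qquad(0\le n\le L).
\end{equation}
In the Poisson case this holds because $\bin\le1$. In the Gaussian case it follows from \eqref{eq:scales} and the standard bound $\bin(n,\ell)\le C(1+npd)^{-1/2}$.

\begin{lemma}\label{lem:block}
Let $q\ge1$.

(a) $\|wK(0,j;L,j')\|_q\le C$ for all $j,j'$.

(b) $w^{-1}\sum_{j'\in I_{1,z}}\E(wK(0,j;L,j'))^q\le Ce^{-|z|/2}$ for all $j\in I_{0,0}$ and $z\in\mathbb Z$.

(c) Let $K^{ab}$ be the kernel built from $(\bx^a,\by^b)$, for $a\le2$ and $b\le k$. If $-j/w\to u$ and $(vL-j')/w\to u'$, then $wK^{ab}(0,j;L,j')$ converges in law to $\cZ^{ab}(0,u;T,u')$. The convergence is joint over all $a,b$ and over finitely many pairs of endpoints, and the $\cZ^{ab}$ are independent copies of $\cZ$.
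\end{lemma}

\begin{proof}
Write $W(y|x)/Q(y)=1+\sigma\zeta(x,y)$. Then $\zeta$ has mean zero in each variable separately, and $\E\zeta^2=1$. Expanding the path weights and using $(p\sigma/w)^2=\varepsilon/w$, we obtain
\begin{equation}\label{eq:expand}
wK(0,j;L,j')=\sum_{r\ge0}\ \sum_{\substack{i_1<\dots<i_r\\ j_1<\dots<j_r}}\Big(\frac\varepsilon w\Big)^{r/2}f_r\prod_{l=1}^r\zeta(x_{i_l},y_{j_l}),
\end{equation}
where
\[
f_r=\prod_{l=0}^rw\bin(i_{l+1}-i_l-1,\ j_{l+1}-j_l-1),\qquad(i_0,j_0)=(0,j),\quad(i_{r+1},j_{r+1})=(L+1,j'+1).
\]
Although the variables $\zeta(x_i,y_j)$ are dependent, the products in \eqref{eq:expand} are orthonormal. Indeed, both index sequences are increasing, so a product is determined by its two index sets. For two different products, some $x_i$ or $y_j$ occurs in just one of them, and averaging over it gives zero.

Identify the lattice point $(i,j)$ with the tile
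\[
(\varepsilon(i-1),\varepsilon i]\times\Big(S\cap\big[\tfrac{vi-j}w,\tfrac{vi-j+1}w\big)\Big),
\]
which has measure $\varepsilon/w$. Then $f_r$ becomes a step function on $((0,T]\times S)^r$, and the $r$-th term of \eqref{eq:expand} has $L^2$ norm $\|f_r\|_2$.

\emph{Proof of (a).} Fix the times $i_l$ and put $\Delta_l=i_{l+1}-i_l$. By convolution, the spatial integral of $f_r$ is $w\bin(L-r,j'-j-r)$. This is at most $C\sqrt{r+1}$, by \eqref{eq:binbound} and the inequality $(L-r+1)(r+1)\ge L+1$. The bound \eqref{eq:binbound} also gives
\begin{equation}\label{eq:fsup}
f_r\le C^{r+1}\prod_{l=0}^r(\varepsilon\Delta_l)^{-1/2}.
\end{equation}
The numbers $\varepsilon\Delta_l$ sum to a value in $[T,T+1]$, so the largest is at least $1/(r+1)$. We choose its index and sum freely over the other gaps. For every $\theta>0$ this gives
\[
\|f_r\|_2^2\le C^{r+1}(r+1)^2e^{\theta(T+1)}\Big(\varepsilon\sum_{\Delta\ge1}\frac{e^{-\theta\varepsilon\Delta}}{\sqrt{\varepsilon\Delta}}\Big)^r\le C^{r+1}(r+1)^2e^{\theta(T+1)}(\pi/\theta)^{r/2}.
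\]
So $\|f_r\|_2$ decays faster than any geometric sequence, uniformly.

The $r$-th term of \eqref{eq:expand} has degree at most $2r$ in independent variables whose atoms have mass at least $\kappa$. By hypercontractivity \cite[Ch.~10]{ODonnell}, its $L^q$ norm is at most $C(q,\kappa)^r$ times its $L^2$ norm. Summing over $r$ proves (a).

\emph{Proof of (b).} We have $\E K(0,j;L,j')=\bin(L,j'-j)$. Cauchy--Schwarz and (a) give $\E(wK)^q\le C(w\bin(L,j'-j))^{1/2}$. By Jensen's inequality, the average in (b) is at most
\[
C\Pr\big(|B-vL|\ge(|z|-2)w\big)^{1/2},
\]
where $B$ is binomial with parameters $L$ and $p$. Since $w\ge1$, \eqref{eq:scales} gives $\E e^{\pm(B-pL)/w}\le e^{Lpd/w^2}\le C$. Also $|pL-vL|\le C$. Markov's inequality now proves (b).

\emph{Proof of (c).} We first show that $f_r$ converges in $L^2$ to the $r$-th kernel of \eqref{eq:chaos}. Fix times $0<t_1<\dots<t_r<T$. By \eqref{eq:llt}, $f_r$ converges pointwise in space, and its spatial integral converges to $h_T(u'-u)$, the integral of the limit. Scheff\'e's lemma gives convergence in $L^1(S^r)$, and \eqref{eq:fsup} upgrades this to $L^2(S^r)$. Where $f_r\neq0$ we have $\varepsilon\Delta_l\ge(t_{l+1}-t_l)/2$. The squared spatial norms are thus dominated by a constant multiple of the integrable function $\prod_l(t_{l+1}-t_l)^{-1/2}$, and dominated convergence applies in the time variables.

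For a square-integrable $f$ on time-ordered $r$-tuples, define $\mathcal I_r^{ab}(f)$ as the $r$-th term of \eqref{eq:expand} for $(\bx^a,\by^b)$, with the tile averages of $f$ in place of $f_r$. By orthonormality $\|\mathcal I_r^{ab}(f)\|_2\le\|f\|_2$, and the iterated Wiener integral is an isometry. We may therefore truncate the series and replace each kernel by an $L^2$ approximation. It suffices to treat indicators of sets $D_1\times\dots\times D_r$, where the $D_l$ are bounded space-time boxes whose time intervals are ordered and at positive distance from each other. Such indicators span a dense subspace.

On tiles that meet these boxes, $j_l=vi_l+O(w)$ and $i_{l+1}-i_l\ge c/\varepsilon$ for some $c>0$. Since $v/\varepsilon\ge w/\eta$, both ordering constraints in \eqref{eq:expand} eventually hold automatically. Then $\mathcal I_r^{ab}$ factors as $\prod_l\mathcal I_1^{ab}(1_{D_l})$, and the Wiener integral factors in the same way. It remains to show that finitely many variables $\mathcal I_1^{ab}(1_D)$ converge jointly to $\xi^{ab}(D)$, for independent white noises $\xi^{ab}$.

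A linear combination of these variables has the form $\sum\omega_{ij}^{ab}\zeta(x_i^a,y_j^b)$. Its coefficients are $O(\sqrt{\varepsilon/w})$, and they vanish unless $i\le L+1$ and $|j-vi|=O(w)$. The variables $\zeta(x_i^a,y_j^b)$ are orthonormal over all $(a,b,i,j)$, so the variance has the required limit.

Group the indices $i$ into consecutive runs of length $L_0=\lceil C'w/v\rceil$, with $C'$ large. Non-adjacent runs involve disjoint sets of letters, so the run sums form a $1$-dependent sequence. Their number is of order $1/(\varepsilon L_0)$, which tends to infinity by \eqref{eq:scales}. Each has variance $O(\varepsilon L_0)$ and, by hypercontractivity, fourth moment $O((\varepsilon L_0)^2)$. The central limit theorem for $1$-dependent triangular arrays \cite{Berk} applies, and the Cram\'er--Wold device completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

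\noindent\emph{Proof of \eqref{eq:P1} and \eqref{eq:P2}.} We have
\[
K_{n+n'}(\ell)=\sum_jK_n(j)\,K(n,j;n+n',\ell).
\]
For each $j$ the two factors use disjoint letters, and the second has the law of $K_{n'}(\ell-j)$. By Minkowski's inequality and its reverse, $A_n(s)$ is submultiplicative in $n$ for $s>1$ and supermultiplicative for $s<1$. Hence $\lim_n\frac1n\log A_n(s)$ is at most $\frac1L\log A_L(s)$ in the first case, and at least this value in the second. Moreover,
\[
A_L(s)=\int_S\|wK_L(M-\lfloor wu\rfloor)\|_s\,du\ \longrightarrow\ \int_S\|\cZ_T(u)\|_s\,du .
\]
Indeed, the integrands converge boundedly by Lemma~\ref{lem:block}(a),(c), and their tails are uniformly small by Lemma~\ref{lem:block}(b). Since $\varepsilon L\to T$, both claims follow from Lemma~\ref{lem:limit} and \eqref{eq:scales} on letting $T\to\infty$.

\smallskip
\noindent\emph{Proof of \eqref{eq:P3}.} We proceed in three steps.

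\emph{Step 1: coarse-graining.} Let $J=\lfloor n/L\rfloor$. An \emph{itinerary} is a sequence $z_0=0,z_1,\dots,z_J$ for which there exist $j_0\le j_1\le\dots\le j_J$ with $j_t\in I_{t,z_t}$. To step $t$ of an itinerary we attach the Hilbert--Schmidt norm of the $w\times w$ matrix
\[
\big(K((t-1)L,j;\,tL,j')\big)_{j\in I_{t-1,z_{t-1}},\ j'\in I_{t,z_t}} .
\]
Up to a shift of $\bx$ and $\by$, this norm depends only on the increment $z=z_t-z_{t-1}$. We call it $N_z$.

The entries of the matrix have $|j'-j-(M-zw)|<w$. So $N_z=0$ if $M-zw\le-w$. Call the step \emph{slow} if $-w<M-zw<3w$, and \emph{regular} if $M-zw\ge3w$. At most four values of $z$ are slow. Slow steps could reuse the same letters of $\by$ many times, so we bound them deterministically. Since $W/Q\le1/\kappa$, a slow step satisfies
\[
N_z\le w\kappa^{-4w}\sum_{\ell\le4w}\bin(L,\ell)\le\tau:=w(e/\kappa)^{4w}e^{-pL/2}.
\]
As $pL/w\sim T/\eta\to\infty$, we have $\tau\to0$. Put $\hat N_z=\tau$ for slow $z$, and $\hat N_z=N_z$ otherwise.

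Sort the lattice paths by their itinerary. An entry of a product of matrices is at most the product of their Hilbert--Schmidt norms, and the final incomplete block costs at most a factor $\kappa^{-L}$. Since $s<1$,
\[
\max_\ell K_n(\ell)^s\le\kappa^{-Ls}\sum_{\text{itineraries}}\ \prod_{t=1}^J\hat N(t)^s,
\]
where $\hat N(t)$ is the factor attached to step $t$. Multiply these bounds over the $k$ traces and average over $\bx$. Different blocks use different letters of $\bx$, so
\begin{equation}\label{eq:cg}
F_{n,k}(s)\le\kappa^{-Lks}\sum_{k\text{ itineraries}}\ \prod_{t=1}^Jg(t),\qquad g(t)=\E_\bx\prod_{b=1}^k\hat N^b(t)^s .
\end{equation}

\emph{Step 2: the dependence through the traces.} Fix the $k$ itineraries, and for each of them a sequence $(j_t)$ as in the definition. The function $g(t)$ depends on $\by^b$ only if step $t$ of the $b$-th itinerary is regular. It then depends only on the letters $y_j^b$ with $j_{t-1}-w<j<j_t+w$. If $t<t'<t''$ are regular steps of that itinerary, then
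\[
j_{t''-1}-j_t\ge j_{t'}-j_{t'-1}>2w,
\]
so the ranges used by $t$ and $t''$ are disjoint. Every letter $y_j^b$ thus enters at most two of the $g(t)$.

Finner's inequality \cite{Finner} states that $\E\prod_tV_t\le\prod_t\|V_t\|_2$ for nonnegative functions $V_t$ of independent variables, provided each variable enters at most two of them. Apply it to $V_t=g(t)^q$, and apply Minkowski's inequality to \eqref{eq:cg}. Extending the sum to all sequences of increments, we get
\begin{equation}\label{eq:factor}
\|F_{n,k}(s)\|_q\le\kappa^{-Lks}\Big(\sum_{\mathbf z\in\mathbb Z^k}\|g_{\mathbf z}\|_{2q}\Big)^J,\qquad g_{\mathbf z}=\E_\bx\prod_{b=1}^k(\hat N^b_{z_b})^s,
\end{equation}
where $z_b$ now denotes the increment of the $b$-th trace in a single block.

\emph{Step 3: the limit of one block.} Fix $\mathbf z$. All its coordinates are eventually regular, because $M/w\to\infty$. We can write
\[
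N_z^2=\int_{S_0\times S_z}\big(wK(0,-\lfloor wu\rfloor;\,L,M-\lfloor wu'\rfloor)\big)^2\,du\,du' .
\]
Replace this integral by an average over $n_0$ independent uniform points of $S_0\times S_z$. By Lemma~\ref{lem:block}(a) with fourth moments, the error is $O(n_0^{-1/2})$ in $L^2$, uniformly along the sequence. The same holds for $\cN_z^2$, by Fatou's lemma. Lemma~\ref{lem:block}(c) therefore shows that the norms $N^{ab}_{z_b}$, for $a\le2$ and $b\le k$, converge jointly in law to independent variables distributed as $\cN_{z_b}$.

All moments of these norms are bounded, so
\[
\E g_{\mathbf z}\to\prod_b\E\cN_{z_b}^s,\qquad \E g_{\mathbf z}^2=\E\prod_{a,b}(N^{ab}_{z_b})^s\to\Big(\prod_b\E\cN^s_{z_b}\Big)^2 .
\]
Hence $g_{\mathbf z}$ converges in $L^2$ to a constant. Being bounded in $L^{4q}$, it converges in $L^{2q}$ as well. This is why the higher norm in \eqref{eq:factor} costs nothing.

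By Jensen's and H\"older's inequalities, $\|g_{\mathbf z}\|_{2q}\le\prod_b\|\hat N_{z_b}\|_{2qk}^s$. Lemma~\ref{lem:block}(b) gives $\|N_z\|_{2qk}\le Ce^{-|z|/(4qk)}$. The terms of \eqref{eq:factor} with a slow coordinate thus contribute $O(\tau^s)$ in total, and dominated convergence applies to the others:
\[
\sum_{\mathbf z}\|g_{\mathbf z}\|_{2q}\ \longrightarrow\ \Big(\sum_z\E\cN_z^s\Big)^k .
\]
By \eqref{eq:factor}, the upper limit of $\varepsilon^{-1}\limsup_n\frac1n\log\|F_{n,k}(s)\|_q$ along the sequence is at most $\frac kT\log\sum_z\E\cN_z^s$. Let $T\to\infty$. Lemma~\ref{lem:limit} and \eqref{eq:scales} give \eqref{eq:P3}. \hfill$\square$

\appendix[Proof of Lemma~\ref{lem:Phi}]

\noindent\emph{Parts (a) and (b).} Let $\lambda>0$, put $c_s=\mu_s+s/2$, and let $U$ be uniform on $[-1/2,1/2]$. Equation \eqref{eq:mu} reads
\[
\E\,\psi(c_s+sU)=\log\lambda,
\]
and in this form it defines $c_s$ for all real $s$. On the convex set $\{c>|s|/2\}$, the function $\E\psi(c+sU)$ is strictly concave, increasing in $c$ and even in $s$. Therefore $c_s$ is strictly convex and even. It follows that
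\[
\frac{\Phi_s(\lambda)}s=\frac{c_s-c_1}{s-1}
\]
is positive and strictly increasing for $s>0$. Implicit differentiation of \eqref{eq:mu} shows that its limit at $s=1$ is $\frac12+\lambda(\log\lambda-\psi(\lambda+1))=\Phi_1(\lambda)$. This proves (b).

Continuity in $\lambda$ holds because $\mu_s$ is continuous and $\mu_s\to0$ as $\lambda\to0$. For $s=1$ it is read from the formula. As $\lambda\to\infty$, we have $c_s=\lambda+O(1)$ and $\E\psi(c+sU)=\psi(c)-s^2/(24c^2)+O(c^{-3})$. Since $\psi'(c)\sim1/c$, this gives $\lambda(c_s-c_1)\to(s^2-1)/24$. For $s=1$, Stirling's expansion gives $\lambda\Phi_1\to1/12$. The uniform convergence of $\Phi_s/\Phi_1$ follows from Dini's theorem.

\smallskip
\noindent\emph{Part (c).} The case $\lambda=0$ is immediate, so let $\lambda>0$. We first show that
\begin{equation}\label{eq:Phi1}
\Phi_1(\lambda)\le\min\Big\{\frac1{12\lambda},\ \frac1{2+10\lambda}\Big\}.
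\end{equation}
The first bound is the classical inequality $\psi(\lambda)>\log\lambda-\frac1{2\lambda}-\frac1{12\lambda^2}$. The second says that
\[
f(\lambda)=\psi(\lambda+1)-\log\lambda-\frac1{2(\lambda+0.2)}
\]
is nonnegative. The derivative of $f(\lambda)-f(\lambda+1)$ is
\[
\frac{\lambda+0.7}{(\lambda+0.2)^2(\lambda+1.2)^2}-\frac1{\lambda(\lambda+1)^2}
=-\frac{0.1\lambda^3+0.04\lambda^2-0.028\lambda+0.0576}{\lambda(\lambda+1)^2(\lambda+0.2)^2(\lambda+1.2)^2}.
\]
This is negative, since the quadratic part of the numerator has negative discriminant. As $f$ vanishes at infinity, $f(\lambda)>f(\lambda+1)$ for all $\lambda>0$, and hence $f>0$.

Next put $\mu=\mu_{1/2}$ and $x=4\mu+1>1$. Brouncker's continued fraction \cite[Ch.~3]{Khrushchev} gives
\[
\frac{4\mu^2}\lambda=4\bigg(\frac{\Gamma(\frac{x+3}4)}{\Gamma(\frac{x+1}4)}\bigg)^2=x+\cfrac{1^2}{2x+\cfrac{3^2}{2x+\cdots}}\le x+\frac1{2x}.
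\]
Since $\Phi_{1/2}=\frac14+\lambda-\mu$, we obtain
\[
\lambda\ge\frac{x(x-1)^2}{4x^2+2},\qquad\Phi_{1/2}\ge\frac{x+2}{8x^2+4}.
\]
These two bounds imply
\begin{align*}
3\Phi_{1/2}\cdot(2+10\lambda)-1&\ge\frac{x(7-x)(x-2)^2+x(x^2-5x+8)+8}{4(2x^2+1)^2},\\
3\Phi_{1/2}\cdot12\lambda-1&\ge\frac{x^4-35x^2+18x-2}{2(2x^2+1)^2}.
\end{align*}
The first right-hand side is positive for $1\le x\le7$, and the second for $x\ge7$. Together with \eqref{eq:Phi1}, this proves (c). \hfill$\square$

\end{document}
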